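# Irrelevant Covariates Can Improve the Minimax Rate in Partially Functional Linear Regression with Sparsely Observed Curves

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Variable selection in partially functional linear regression imitates an oracle that removes every scalar covariate with a zero coefficient. We ask whether the removed covariates were worth anything. If the curve is measured with noise at a few random times, they can serve as instruments for it, and one need not know which covariates they are. We find exact minimax rates for the slope function in a Gaussian model with one functional predictor, smoothness specified in a known basis, and a slowly growing number of relevant covariates. Suppose that the $p$ covariates explain a fixed fraction of each leading score of the curve and that none of them is indispensable. Then, with $n$ subjects, $m\ge2$ measurements per curve are worth $m(1+n/p)$ measurements. For $p$ in a polynomial window, a single measurement per curve gives the rate for fully observed curves, while the oracle is slower by a power of $n$. We also obtain the rates when the explained fraction decays, when covariates may be indispensable, and, for sufficiently sparse loadings, when $p$ is ultra-high.

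*Some key words:* Functional data; Instrumental variable; Minimax rate; Oracle property; Sparse design; Variable selection.

## 1. INTRODUCTION

Functional linear regression links a scalar response to a random curve through a slope function. Let the covariance eigenvalues decay like $k^{-a}$ and the slope coefficients like $k^{-b}$. With $n$ fully observed curves, the minimax squared $L^2$ error is $n^{-(2b-1)/(a+2b)}$ (Hall & Horowitz, 2007). Often each curve is seen only through $m$ noisy measurements (Yao et al., 2005; Zhou et al., 2023). Yan & Yao (2026a,b) showed that, under random sampling, the optimal rate is then

$$n^{-(2b-1)/(a+2b)}+(nm)^{-(2b-1)/(2a+2b)}.\tag{1}$$

Matching the fully observed rate thus takes about $n^{a/(a+2b)}$ measurements per curve.

Kong et al. (2016) added a high-dimensional vector of scalar covariates, correlated with the curves and mostly irrelevant to the response. They established an oracle property for densely measured curves. In the minimax theory of Lv et al. (2021), where curves are fully observed, the scalar covariates enter the rate as a cost. In both papers the aim is to remove the irrelevant covariates.

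In this work we determine what those covariates are worth when the curves are not densely measured. We consider one Gaussian curve, Gaussian covariates of which few are relevant, and smoothness conditions in a known basis. The covariates explain a fraction of order $k^{-c}$ of the variance of the $k$th score, over a sufficient range of $k$. Theorem 1 gives the minimax rate when no covariate has high leverage. For $c=0$ and $m\ge2$ it is (1) with $m$ replaced by $m(1+n/p)$, whereas an estimator that keeps exactly the relevant covariates cannot improve on (1). Theorem 2 gives the rate without the leverage condition, where even one relevant covariate of unknown identity can change the exponent. Theorem 3 extends the gain to ultra-high $p$ when sufficiently few covariates predict the curve.

Using instruments against measurement error is classical (Fuller, 1987). Functional versions include Florens & Van Bellegem (2015), Johannes (2016), who gives minimax rates, Tekwe et al. (2019) and Seo (2026). There the instruments are designated in advance. Identification from a sparse, unknown set of invalid instruments is studied by Kang et al. (2016) for a scalar effect, and by Gautier & Tsybakov (2011), whose conic estimators are close in spirit to ours. We borrow split-sample instruments from Angrist & Krueger (1995) and a Gaussian prior on the first stage from Chamberlain & Imbens (2004). The cost of many instruments is familiar from Bekker (1994); see van der Laan et al. (2025) for a nonparametric setting. To our knowledge, the rates below and the resulting suboptimality of the oracle are new.

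## 2. IRRELEVANT COVARIATES AS INSTRUMENTS

### 2·1. *Model and notation*

Let $\{\phi_k\}$ be a known orthonormal basis of $L^2[0,1]$ with $|\phi_k|\le 2^{1/2}$, such as the cosine basis. We identify a function with its coefficient sequence, and $\mathbb R^s$ with the span of $\phi_1,\ldots,\phi_s$. Write $X=\sum_k\xi_k\phi_k$ and $\beta=\sum_kb_k\phi_k$. The data are $n$ independent copies of $\{Y,Z,(t_l,W_l)_{l\le m}\}$, where

$$Y=\langle X,\beta\rangle+Z^{\rm T}\gamma+\epsilon,\qquad W_l=X(t_l)+\varepsilon_l .\tag{2}$$

The curve $X$ and the vector $Z\in\mathbb R^p$ are centred and jointly Gaussian, with unknown covariance. The times $t_l$ are uniform on $[0,1]$. The errors are centred Gaussian, and the $\varepsilon_l$ have a common variance. The pair $(X,Z)$, the times and the errors are mutually independent.

Let $\|\cdot\|$ be the Euclidean or $L^2$ norm and $|\cdot|_1$ the $\ell_1$ norm. Let $|v|_{(q)}$ be the Euclidean norm of the $q$ entries of $v$ that are largest in modulus. Put $D_\theta={\rm diag}(k^{-\theta/2})$ and $\ell_n=\log(np)$.

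### 2·2. *The information in a zero coefficient*

Let $\Sigma={\rm cov}(Z)$. Define $\Gamma$ by $E(\langle X,f\rangle\mid Z)=Z^{\rm T}\Gamma f$, and put $\Gamma_k=\Gamma\phi_k$. Then

$$E(Y\mid Z)=Z^{\rm T}(\Gamma\beta+\gamma),\qquad E\{W_l\phi_k(t_l)\mid Z\}=Z^{\rm T}\Gamma_k.\tag{3}$$

The second identity shows that $\Gamma$ is estimable from one measurement per curve. The first turns each zero of $\gamma$ into a linear equation for $\beta$.

These equations can be better conditioned than the usual ones. The covariance of $Y$ and $X$ carries $b_k$ multiplied by about $k^{-a}$. If $Z$ explains a fixed fraction of the variance of $\xi_k$, then (3) carries $b_k$ multiplied by about $k^{-a/2}$. The difficulties are that the zeros of $\gamma$ are unknown and that $\Gamma$ has many rows to estimate.

### 2·3. *Estimators and tuning*

The constants $a,b,c,L$ and the sparsity bound $q$ are those of §3. Divide the subjects into three parts of size $\lfloor n/3\rfloor$, with sample averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. For each subject, let $\xi'(f)$ be the average of $W_lf(t_l)$ over the first $\lceil m/2\rceil$ measurements. If $m\ge2$, let $\xi''(f)$ be the average over the others. Put

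$$R'(f,g)=Y-\xi'(f)-Z^{\rm T}g,\qquad R''(f,g)=Y-\xi''(f)-Z^{\rm T}g .$$

Given a truncation $s$, let $\mathcal B_s=\{f\in\mathbb R^s:|f_k|\le Lk^{-b}\}$. We use three choices of an instrument $U\in\mathbb R^s$, each with an exponent $d$.

- **(U0)** $d=a$ and $U_k=k^{d/2}\xi''(\phi_k)$. One half of the measurements instruments the other half.
- **(U1)** $d=a+c$ and $U_k=k^{d/2}Z^{\rm T}\hat\Gamma_k$, where $\hat\Gamma_k$ minimizes $\mathbb P_1\{\xi'(\phi_k)-Z^{\rm T}v\}^2$ over $v$.
- **(U2)** As (U1), with the added penalty $2\lambda|v|_1$, where $\lambda$ is a large constant times $(\ell_n/n)^{1/2}$.

Define

$$J(f,g)=\|\mathbb P_2\{UR'(f,g)\}\|+|\mathbb P_2\{ZR'(f,g)\}|_{(q)}.$$

With $\kappa>0$ a small constant depending only on $L$, the main estimator solves the convex problem

$$(\hat\beta,\hat\gamma)\in\mathop{\rm argmin}_{f\in\mathcal B_s,\;g\in\mathbb R^p}\{J(f,g)+\kappa q^{-1/2}|g|_1\}.\tag{4}$$

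A second estimator is needed when (3) does not separate $\beta$ from $\gamma$. Let $\mathcal G$ be the finite set of $q$-sparse vectors with entries in $n^{-2}\mathbb Z$ and norm at most $L$. Using (U1), set

$$\tilde\beta(g)\in\mathop{\rm argmin}_{f\in\mathcal B_s}\|\mathbb P_2\{UR'(f,g)\}\|,\qquad \hat g\in\mathop{\rm argmin}_{g\in\mathcal G}\mathbb P_3\big[R'\{\tilde\beta(g),g\}R''\{\tilde\beta(g),g\}\big],\tag{5}$$

and estimate $\beta$ by $\tilde\beta(\hat g)$. Multiplying distinct measurements removes the measurement error bias, as in Yao et al. (2005) and Yan & Yao (2026a).

## 3. ASYMPTOTIC PROPERTIES

Fix $a>1$, $b>1$, $c\ge0$ and $L\ge4$, and let both error variances be at most $L$. The positive integers $m,p,q,r$ may depend on $n$. We describe the curve by a link condition in the fixed basis, as in Cardot & Johannes (2010), so eigenvalue gaps play no role.

**(A1)** $L^{-1}\|D_af\|^2\le{\rm var}\langle X,f\rangle\le L\|D_af\|^2$ for all $f$.

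**(A2)** $|b_k|\le Lk^{-b}$ for all $k$; $\gamma$ has at most $q$ nonzero entries; and $\|\gamma\|\le L$.

The next condition identifies $\gamma$. It allows $\Sigma$ to have large eigenvalues.

**(A3)** ${\rm cov}(Z\mid X)\succeq L^{-1}I$, and ${\rm var}(Z^{\rm T}v)\le L\|v\|^2$ for all $q$-sparse $v$.

The exponent $c$ measures how much of the first $r$ scores the covariates explain.

**(A4)** ${\rm var}(Z^{\rm T}\Gamma f)\le L\|D_{a+c}f\|^2$ for all $f$, and ${\rm var}(Z^{\rm T}\Gamma f)\ge L^{-1}\|D_{a+c}f\|^2$ for $f\in\mathbb R^r$.

To say that no covariate is indispensable, we use an incoherence condition of the kind found in sparse decomposition (Donoho & Huo, 2001).

**(A5)** The orthogonal projection $\Pi$ onto the span of $\Gamma_1,\ldots,\Gamma_r$ satisfies $\max_l\Pi_{ll}\le1/(16q)$.

A factor model provides an example. Let the $\xi_k$ be independent with variances $k^{-a}$, and let $Z=p^{1/2}F(\xi_1,\ldots,\xi_r)^{\rm T}+\zeta$. Here $\zeta$ is independent standard normal noise, and the unknown matrix $F$ has orthonormal columns and entries $O(p^{-1/2})$. Then $\Pi=FF^{\rm T}$, and $Z$ explains the fraction $pk^{-a}/(1+pk^{-a})$ of the variance of $\xi_k$ for $k\le r$. For bounded $q$, large $L$ and $r$, and $p\ge r^a$, conditions (A3)–(A5) hold with $c=0$.

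Let $\mathcal P$ be the class of laws satisfying (A1)–(A5), and $\mathcal P_+$ the larger class satisfying (A1)–(A4). Define

$$s_0=\min\{n^{1/(a+2b)},(nm)^{1/(2a+2b)}\},\qquad s_1=\min\{n^{1/(a+c+2b)},(n^2m/p)^{1/(2a+2c+2b)}\}.$$

The dimensions are restricted as follows.

**(A6)** $q\ell_n\le n^\alpha$ for a fixed $\alpha<1/(2a+2b)$; $r\ge\max(s_0,s_1)$; and $p\ge512qr$.

We say that a class has *minimax resolution* $s=s_n$ if two statements hold for each $\theta\in[0,a]$. First, some estimator satisfies $\|D_\theta(\hat\beta-\beta)\|^2=O_p(s^{1-2b-\theta})$ uniformly over the class. Second, for some $\kappa_1>0$,

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup\ {\rm pr}\{\|D_\theta(\hat\beta-\beta)\|^2\ge\kappa_1s^{1-2b-\theta}\}>0,\tag{6}$$

with the supremum over the class. The case $\theta=0$ is $L^2$ loss. By (A1), the case $\theta=a$ is equivalent to the error in predicting $\langle X,\beta\rangle$. Rate (1) corresponds to resolution $s_0$.

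**THEOREM 1.** *Assume (A6).*

*(a) If $m\ge2$, or if $m=1$ and $s_1\ge2s_0$, then $\mathcal P$ has minimax resolution $\max(s_0,s_1)$. It is attained by (4), using (U1) and $s=\lfloor s_1\rfloor$ when $s_1\ge2s_0$, and (U0) and $s=\lfloor s_0\rfloor$ otherwise.*

*(b) For every $m\ge1$, the lower bound (6) holds over $\mathcal P$ with $s=s_0$ for estimators that are told the support of $\gamma$ and use no covariate outside it.*

When $c=0$, part (a) gives the $L^2$ rate

$$n^{-(2b-1)/(a+2b)}+\{nm(1+n/p)\}^{-(2b-1)/(2a+2b)}.$$

If $p=O\{n^{2b/(a+2b)}\}$, which is compatible with (A6), one measurement per curve yields the fully observed rate. By part (b), the oracle that discards the irrelevant covariates is then polynomially slower for any bounded $m$.

For general $c$ and bounded $m$, the ratio $s_1/s_0$ diverges if and only if $c<a$ and $p=o\{n^{1-c/(a+b)}\}$. If $m\ge n^{a/(a+2b)}$, nothing is gained. There is therefore no conflict with the dense setting of Kong et al. (2016).

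Without (A5), a relevant covariate may be the only proxy for some direction of the curve. Theorem 2 gives the price. Put

$$s_2=\{nm/(q\log n)\}^{1/(2a+2b-1)}.$$

**THEOREM 2.** *If (A6) holds and $m\ge2$, then $\mathcal P_+$ has minimax resolution $\min\{\max(s_0,s_1),s_2\}$. It is attained by (5) with $s=\lfloor\min(s_1,s_2)\rfloor$ when $s_1\ge2s_0$, and by (4) with (U0) and $s=\lfloor s_0\rfloor$ otherwise.*

For illustration take $a=b=2$, $c=0$, $m=2$, $q=1$, $r=\lceil n^{1/6}\rceil$ and $p\asymp n^{1/2}$. The oracle's squared $L^2$ error is no better than $n^{-3/8}$. The minimax error is $(n^{-1}\log n)^{3/7}$ over $\mathcal P_+$, and it is $n^{-1/2}$, the fully observed rate, over $\mathcal P$.

The gain in Theorem 1 fades as $p$ grows, because the covariates' explanatory power may be spread thinly. It survives in ultra-high dimension if that power is concentrated.

**THEOREM 3.** *Assume (A6), let $m\ge1$ be bounded and $c\le a$, and put $s_*=n^{1/(a+c+2b)}$. Suppose that $r\ge s_*$, $512qr\le p_1\le p$ and $p_1\ell_n=o(s_*^{2b-1})$. Then the subclass of $\mathcal P$ in which $(\Gamma_1,\ldots,\Gamma_r)$ has at most $p_1$ nonzero rows has minimax resolution $s_*$. It is attained by (4) with (U2) and $s=\lfloor s_*\rfloor$.*

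Here $\log p$ may be a small power of $n$, and the nonzero rows are unknown.

## 4. POTENTIAL EXTENSIONS

The estimators use the constants that define the class, and we have not studied adaptation or finite-sample performance. Estimator (5) requires an exhaustive search; we do not know whether the rate in Theorem 2 is attainable in polynomial time. The gain also rests on the irrelevant coefficients being exactly zero, so it would be useful to quantify the effect of approximate sparsity. Several functional predictors, non-Gaussian designs and smoothness relative to an unknown eigenbasis are not covered.

## APPENDIX: PROOFS

### A·1. *Preliminaries*

Constants $C$ depend only on the fixed parameters, and stochastic orders are uniform over the class concerned. We write $\|\cdot\|_{L_4}$ for the fourth-moment norm, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Two standard results are used repeatedly.

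- *Bernstein's inequality.* If $E|\psi|^j\le j!\,vK^{j-2}/2$ for all $j\ge2$, an average of $n$ independent copies of $\psi$ deviates from its mean by more than $(2vx/n)^{1/2}+Kx/n$ with probability at most $2e^{-x}$.
- *Gaussian singular values* (Davidson & Szarek, 2001). For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $N^{1/2}\pm(k^{1/2}+t)$ with probability at least $1-2e^{-t^2/2}$.

Put $\eta'(f)=\xi'(f)-\langle X,f\rangle$, define $\eta''$ likewise, and let $N(\Delta)=\|\Delta\|+q^{-1/2}|\Delta|_1$.

**LEMMA 1.** *(a) Let $|f|_1\le C$. Given $(X,Z,Y)$, the variables $\eta'(f)$ and $\eta''(f)$ are independent and centred. Moreover,*

$$\|\xi'(f)\|_{\psi_2}\le C,\qquad\|\eta'(f)\|_{L_4}\le Cm^{-1/2},\qquad E\{F^2\eta'(f)^2\}\le Cm^{-1}\|F\|_{L_4}^2\|f\|^2$$

*whenever $F$ is a function of $(X,Z,Y)$ and the second group of measurements. The same holds with the groups exchanged.*

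*(b) For all $\Delta,v\in\mathbb R^p$ and all square-integrable $F$,*

$$|\Delta^{\rm T}v|\le N(\Delta)|v|_{(q)},\qquad|{\rm cov}(Z,F)|_{(q)}\le L^{1/2}{\rm sd}(F),\qquad{\rm sd}(Z^{\rm T}\Delta)\le L^{1/2}N(\Delta).$$

*Proof.* By (A1), ${\rm var}X(t)\le2L\sum_kk^{-a}\le C$, and $f$ is bounded. Given the times, $\xi'(f)$ is thus centred Gaussian with bounded variance. Given $(X,Z,Y)$, $\eta'(f)$ is an average of $\lceil m/2\rceil$ independent centred terms, which gives the fourth-moment bound. Its conditional variance is at most $Cm^{-1}\int\{X(t)^2+L\}f(t)^2\,dt$, and Cauchy–Schwarz gives the last bound in (a).

In (b), the entries of $v$ outside its largest $q$ are at most $q^{-1/2}|v|_{(q)}$ in modulus, which proves the first inequality. The second follows from (A3). The third follows from the first two with $F=Z^{\rm T}\Delta$. □

### A·2. *Properties of the instruments*

We treat three cases together:

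- (U0), with $m\ge2$ and $s=\lfloor s_0\rfloor$;
- (U1), with $s_1\ge2s_0$ and $\lfloor s_0\rfloor\le s\le s_1$;
- (U2), in the setting of Theorem 3.

Let $\Lambda$ be $D_d$ restricted to $\mathbb R^s$, and put $\rho^2=s^{1-2b-d}$. In each case $\lfloor n^{1/(2a+2b)}\rfloor\le s\le r$ and $s^{d+2b}\le n$. Hence

$$s/n\le\rho^2,\qquad q\ell_n\log n=o(s).\tag{7}$$

Let $\beta^{(s)}\in\mathcal B_s$ be the truncation of $\beta$, and put $\tau=\beta-\beta^{(s)}$. By (A2), $\|D_\theta\tau\|^2\le Cs^{1-2b-\theta}$ for $\theta\ge0$.

Define the ideal instrument by $\bar U_k=k^{d/2}\xi_k$ in case (U0), and by $\bar U_k=k^{d/2}Z^{\rm T}\Gamma_k$ otherwise. By (A1) or (A4),

$$L^{-1}I\preceq{\rm cov}(\bar U)\preceq LI.\tag{8}$$

Let $P$ denote expectation over a new subject, with the estimated quantities held fixed. The norms of $U_k$ below are taken under $P$. For $h\in\mathbb R^s$ and $\Delta\in\mathbb R^p$, write

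$$\delta=\langle X,h\rangle+Z^{\rm T}\Delta,\qquad\delta'=\xi'(h)+Z^{\rm T}\Delta .$$

Condition (A5) is not used in the next two lemmas.

**LEMMA 2.** *In each of the three cases:*

*(i) $\sum_k\|U_k\|_{L_4}^2=O_p(n\rho^2)$ and $q\ell_n\sum_k\|U_k\|_{\psi_2}^2=o_p(n)$;*

*(ii) $\|P\{(U-\bar U)\delta\}\|\le o_p(1)\{\|\Lambda h\|+N(\Delta)\}$, uniformly in $(h,\Delta)$;*

*(iii) $\|P(U\langle X,\tau\rangle)\|+|P(Z\langle X,\tau\rangle)|_{(q)}=O_p(\rho)$.*

*Proof. Case (U0).* Lemma 1 gives

$$\sum_k\|U_k\|_{L_4}^2\le C(s+s^{a+1}/m)\le Cn\rho^2,$$

because $s\le s_0$. It also gives $q\ell_n\sum_k\|U_k\|^2_{\psi_2}\le Cs^{a+2}\le Cns^{2-2b}=o(n)$. The left side of (ii) is zero. Part (iii) follows from (8), Lemma 1(b) and ${\rm sd}\langle X,\tau\rangle\le C\rho$.

*Reductions for (U1) and (U2).* The $U_k$ are now Gaussian under $P$, and $q\ell_n\rho^2\to0$. So the second claim in (i) follows from the first. In (iii) we may replace $\langle X,\tau\rangle$ by $Z^{\rm T}\Gamma\tau$, whose standard deviation is at most $C\rho$ by (A4). Put $e_k=\Sigma^{1/2}(\hat\Gamma_k-\Gamma_k)$. In view of (7), (8) and Lemma 1(b), it suffices to prove (ii) together with

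$$\sum_{k\le s}k^d\|e_k\|^2=O_p(n\rho^2),\qquad\|P\{(U-\bar U)Z^{\rm T}\Gamma\tau\}\|=O_p(\rho).\tag{9}$$

The $k$th entry of $P\{(U-\bar U)\delta\}$ is $k^{d/2}e_k^{\rm T}\Sigma^{1/2}(\Gamma h+\Delta)$. The first-stage error $\nu_k=\xi'(\phi_k)-Z^{\rm T}\Gamma_k$ satisfies

$$E(\nu_k\mid Z)=0,\qquad\|\nu_k\|_{\psi_2}\le C,\qquad\|\nu_k\|_{L_4}^2\le C(k^{-a}+m^{-1}).$$

*Case (U1).* Since $2s_0\le s_1\le n^{1/(a+2b)}$, we have $s_0=(nm)^{1/(2a+2b)}$. Comparing this with $s_1$ gives $p\le n/16$. Combining $nm\le Cs^{2a+2b}$ with $s^{a+2b}\le n$ gives $m\le Cs^a$.

Let $\tilde Z=\Sigma^{-1/2}Z$ and $\hat S=\mathbb P_1(\tilde Z\tilde Z^{\rm T})$. The event $\mathcal E=\{\hat S\succeq I/4\}$ has probability tending to one. Since $e_k=\hat S^{-1}\mathbb P_1(\tilde Z\nu_k)$,

$$E(\|e_k\|^21_{\mathcal E})\le Cn^{-1}E(\|\tilde Z\|^2\nu_k^2)\le C(p/n)(k^{-a}+m^{-1}).$$

Thus $\sum_kk^d\|e_k\|^2=O_p\{ps^{d+1}/(nm)\}$. This is $O_p(n\rho^2)$, because $ps^{2d+2b}\le n^2m$.

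For a fixed $v$ with $\|v\|\le C$, we have $v^{\rm T}e_k=\sum_iw_i\nu_{ik}$. The weights depend only on the covariates, and on $\mathcal E$ they satisfy $\sum_iw_i^2\le Cn^{-1}v^{\rm T}\hat S^{-1}v\le C/n$. For each fixed $j\ge2$, the Marcinkiewicz–Zygmund inequality, applied given the covariates, yields

$$E(|v^{\rm T}e_k|^j1_{\mathcal E})\le C_jn^{-j/2}E\max_i|\nu_{ik}|^j\le C_j'(n^{-1}\log n)^{j/2}.$$

Let $v$ range over the columns of $\Sigma^{1/2}$, the vectors $i^{d/2}\Sigma^{1/2}\Gamma_i$ for $i\le s$, and $\rho^{-1}\Sigma^{1/2}\Gamma\tau$. All have bounded norm, and there are at most $n^2$ pairs $(k,v)$. Taking $j$ large gives $\max_{k,v}|v^{\rm T}e_k|=O_p(n^{z-1/2})$ for every $z>0$. Therefore

$$\|P\{(U-\bar U)\delta\}\|\le O_p(s^{(d+1)/2}n^{z-1/2})(|\Lambda h|_1+|\Delta|_1)\le O_p(s^{1-b}n^z)\{\|\Lambda h\|+N(\Delta)\}.$$

As $b>1$, a small $z$ proves (ii). The last choice of $v$ proves the second part of (9) in the same way.

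*Case (U2).* We follow the usual lasso argument (Bickel et al., 2009). By Bernstein's inequality, $\max_{k,l}|\mathbb P_1(Z_l\nu_k)|\le\lambda/2$ with probability tending to one. Let $T$ index the nonzero rows, and put $v=\hat\Gamma_k-\Gamma_k$. Optimality gives

$$\mathbb P_1(Z^{\rm T}v)^2\le3\lambda|v_T|_1-\lambda|v_{T^c}|_1,$$

so $|v|_1\le4(Lp_1)^{1/2}\|e_k\|$.

Theorem 1 of Raskutti et al. (2010) states that, for a Gaussian design with $n_1$ rows and with probability tending to one, all $v$ satisfy

$$\{\mathbb P_1(Z^{\rm T}v)^2\}^{1/2}\ge\tfrac14\|\Sigma^{1/2}v\|-9\big(\max_l\Sigma_{ll}\,n_1^{-1}\log p\big)^{1/2}|v|_1.$$

Since $p_1\ell_n=o(n)$, it follows that $\max_k\|e_k\|^2\le Cp_1\ell_n/n$. Hence $\sum_kk^d\|e_k\|^2=O_p(p_1\ell_ns^{1-2b})=o_p(1)$. Cauchy–Schwarz now gives (9) and (ii), because $\|\Sigma^{1/2}(\Gamma h+\Delta)\|\le L^{1/2}\{\|\Lambda h\|+N(\Delta)\}$. □

**LEMMA 3.** *In each case $J_0=J(\beta^{(s)},\gamma)=O_p(\rho)$. Uniformly over $h\in2\mathcal B_s$ and $\Delta\in\mathbb R^p$,*

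$$\|\mathbb P_2(U\delta')-P(\bar U\delta)\|+|\mathbb P_2(Z\delta')-P(Z\delta)|_{(q)}\le O_p(\rho)+o_p(1)\{\|\Lambda h\|+N(\Delta)\}.$$

*Proof.* Condition on the first part of the sample. If $\|F\|_{\psi_2}\le C$, then

$$E\|(\mathbb P_2-P)(UF)\|^2\le Cn^{-1}\sum_k\|U_k\|_{L_4}^2=O_p(\rho^2).\tag{10}$$

Apply (10) to $F=\xi'(\phi_k)$ and sum with the summable weights $2Lk^{-b}$. This gives $\sup_h\|(\mathbb P_2-P)\{U\xi'(h)\}\|=O_p(\rho)$.

Bernstein's inequality and a union bound over entries give

$$\|(\mathbb P_2-P)(UZ^{\rm T}\Delta)\|\le O_p\{(\ell_n/n)^{1/2}\}\Big(\sum_k\|U_k\|_{\psi_2}^2\Big)^{1/2}|\Delta|_1\le o_p(1)N(\Delta),$$

$$|(\mathbb P_2-P)(Z\delta')|_{(q)}\le O_p\{(q\ell_n/n)^{1/2}\}(|h|_1+|\Delta|_1)\le O_p(\rho)+o_p(1)N(\Delta).$$

The last step uses (7) and $q^2\ell_n=o(n)$. By Lemma 1(a), $P(U\delta')=P(U\delta)$ and $P(Z\delta')=P(Z\delta)$. Lemma 2(ii) completes the uniform bound.

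Finally, $R'(\beta^{(s)},\gamma)=\epsilon+\langle X,\tau\rangle-\eta'(\beta^{(s)})$ has bounded sub-Gaussian norm. Its covariances with $U$ and $Z$ equal those of $\langle X,\tau\rangle$. Lemma 2(iii), (10) and Bernstein's inequality give $J_0=O_p(\rho)$. □

### A·3. *Upper bounds in Theorems 1 and 3*

Let $h=\hat\beta-\beta^{(s)}$, $\Delta=\hat\gamma-\gamma$ and $H=\|\Lambda h\|+\|\Delta\|$. Let $S$ be the support of $\gamma$. Comparing the objective in (4) at its minimizer and at $(\beta^{(s)},\gamma)$ gives

$$J(\hat\beta,\hat\gamma)+\kappa q^{-1/2}|\Delta_{S^c}|_1\le J_0+\kappa\|\Delta\|.$$

Consequently,

$$q^{-1/2}|\Delta|_1\le2\|\Delta\|+J_0/\kappa,\qquad\|\mathbb P_2(U\delta')\|+|\mathbb P_2(Z\delta')|_{(q)}\le2J_0+\kappa H.\tag{11}$$

Consider the quadratic form

$$Q=(\Lambda h)^{\rm T}P(\bar U\delta)+\Delta^{\rm T}P(Z\delta)=P(\bar U^{\rm T}\Lambda h+Z^{\rm T}\Delta)^2.$$

In case (U0), $Q=P\delta^2\ge L^{-1}\|\Delta\|^2$ by (A3). In the other cases, $Q=u^{\rm T}\Sigma u\ge L^{-1}\|u\|^2$ with $u=\Gamma h+\Delta$. Since $\Gamma h$ is in the range of $\Pi$, (A5) and (11) give

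$$\|u\|\ge\|\Delta\|-\|\Pi\Delta\|\ge\|\Delta\|-\frac{|\Delta|_1}{4q^{1/2}}\ge\frac{\|\Delta\|}{2}-\frac{J_0}{4\kappa}.$$

In every case, (8) and Lemma 1(b) give $L^{-1/2}\|\Lambda h\|\le Q^{1/2}+L^{1/2}N(\Delta)$. Hence

$$H\le C_1(Q^{1/2}+J_0/\kappa),\tag{12}$$

where $C_1$ depends only on $L$.

In the other direction, Lemma 1(b), Lemma 3 and (11) give

$$\begin{aligned}Q&\le(3H+J_0/\kappa)\{\|P(\bar U\delta)\|+|P(Z\delta)|_{(q)}\}\\&\le\{3\kappa+o_p(1)\}H^2+O_p(\rho)H+O_p(\rho^2).\end{aligned}$$

Take $\kappa\le1/(12C_1^2)$. Substituting into the square of (12) shows that $H=O_p(\rho)$. For $0\le\theta\le a$,

$$\|D_\theta(\hat\beta-\beta)\|^2\le s^{d-\theta}\|\Lambda h\|^2+\|D_\theta\tau\|^2=O_p(s^{1-2b-\theta}).$$

This proves both upper bounds. Case (U0) used neither (A4) nor (A5). □

### A·4. *Upper bound in Theorem 2*

Condition (A6) gives $q\log n\le s_0$, and hence $s_2\ge s_0$. If $s_1<2s_0$, §A·3 applies with (U0). Otherwise $s=\lfloor\min(s_1,s_2)\rfloor$ falls under case (U1).

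*Step 1: one candidate is accurate.* Round $\gamma$ towards zero to obtain $g^*\in\mathcal G$ with $N(g^*-\gamma)\le2/n$. Lemma 3 and (8) give $\|\mathbb P_2\{UR'(\beta^{(s)},g^*)\}\|=O_p(\rho)$. By the definition of $\tilde\beta$, the vector $h=\tilde\beta(g^*)-\beta^{(s)}$ then satisfies $\|\mathbb P_2\{U\xi'(h)\}\|=O_p(\rho)$. Applying Lemma 3 with $\Delta=0$, together with (8),

$$L^{-1}\|\Lambda h\|\le\|P(\bar U\langle X,h\rangle)\|\le O_p(\rho)+o_p(1)\|\Lambda h\|.$$

Thus $\|D_\theta\{\tilde\beta(g^*)-\beta\}\|^2=O_p(s^{1-2b-\theta})$ for $0\le\theta\le a$.

*Step 2: the selected candidate is as accurate.* Condition on the first two parts of the sample. For $g\in\mathcal G$ put

$$h_g=\tilde\beta(g)-\beta,\qquad\delta_g=\langle X,h_g\rangle+Z^{\rm T}(g-\gamma),\qquad M_g=P\delta_g^2.$$

By (A3), $\|g-\gamma\|^2\le LM_g$. Since $g-\gamma$ is $2q$-sparse, Lemma 1(b) and (A1) give $\|D_ah_g\|^2\le CM_g$. Therefore

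$$\|D_\theta h_g\|^2\le Cs^{a-\theta}M_g+Cs^{1-2b-\theta}\qquad(0\le\theta\le a).\tag{13}$$

Let $\psi_g$ be the product $R'R''$ evaluated at $\{\tilde\beta(g),g\}$, minus the same product at $(\beta,\gamma)$. Then

$$\psi_g=-\{\delta_g+\eta'(h_g)\}R''\{\tilde\beta(g),g\}-R'(\beta,\gamma)\{\delta_g+\eta''(h_g)\}.$$

Lemma 1 gives

$$P\psi_g=M_g,\qquad\|\psi_g\|_{\psi_1}\le C,\qquad P\psi_g^2\le C(M_g+\|h_g\|^2/m).$$

Splitting the expectation at $|\psi_g|=C\log n$ shows that

$$P|\psi_g|^j\le(C\log n)^{j-2}P\psi_g^2+j!\,C^jn^{-2}\qquad(j\ge2).$$

Put $x=q\log n$. As $p\le n$, we have $\log|\mathcal G|\le Cx$. By Bernstein's inequality, with probability tending to one, every $g\in\mathcal G$ satisfies

$$|(\mathbb P_3-P)\psi_g|\le M_g/2+C\|h_g\|\{x/(nm)\}^{1/2}+Cn^{-1}x\log n.$$

Now $x/(nm)\le s^{1-2a-2b}$ because $s\le s_2$, and $n^{-1}x\log n\le s^{1-a-2b}$ by (7). Since $\mathbb P_3\psi_{\hat g}\le\mathbb P_3\psi_{g^*}$,

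$$M_{\hat g}\le3M_{g^*}+C(\|h_{\hat g}\|+\|h_{g^*}\|)s^{1/2-a-b}+Cs^{1-a-2b}.$$

Step 1 and (13) with $\theta=0$ turn this into

$$M_{\hat g}\le O_p(s^{1-a-2b})+C(M_{\hat g}\,s^{1-a-2b})^{1/2}.$$

Hence $M_{\hat g}=O_p(s^{1-a-2b})$, and (13) finishes the proof. □

### A·5. *Lower bounds in Theorems 1 and 3*

For covariance matrices $A,B\succeq I$, the formula for the symmetrized Kullback–Leibler divergence gives

$${\rm KL}\{N(u,A),N(v,B)\}\le\|u-v\|^2+\tfrac12\|A-B\|_F^2.\tag{14}$$

Take unit error variances, $Z\sim N(0,I_p)$ and $\xi_k=Z^{\rm T}\Gamma_k+V_k$. The $V_k\sim N(0,k^{-a})$ are independent of each other and of $Z$. For a $p\times r$ matrix $G$ with columns $G_k$, let $\Gamma_k=k^{-(a+c)/2}G_k$ for $k\le r$, and $\Gamma_k=0$ for $k>r$. Then

$${\rm cov}(Z\mid X)=\{I+G\,{\rm diag}(k^{-c})G^{\rm T}\}^{-1}.$$

Conditions (A1), (A3) and (A4) therefore hold whenever the singular values of $G$ lie in $[1/2,3/2]$.

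Give $G$ independent $N(0,1/p)$ entries. Its singular values lie in that interval with probability tending to one. We also have ${\rm pr}(\chi^2_r>2r+3x)\le e^{-x}$ (Laurent & Massart, 2000) and $\log p\le r$. So, with probability tending to one, every row of $G$ has squared norm at most $8r/p$. On these events $\Pi_{ll}\le32r/p\le1/(16q)$, and (A5) holds.

Let $s=\lceil\max(s_0,s_1)\rceil$, $\gamma=0$ and $\mu=\kappa_0(2s)^{-b}$, with $\kappa_0\le1$. Put $b_k=\mu\omega_k$ for $s<k\le2s$, where the $\omega_k$ are independent uniform signs, and $b_k=0$ otherwise. Consider two sign vectors that differ only at $k$. We bound the divergence between their data laws, with $G$ integrated out, in three ways. Each time we condition on the covariates and times, and possibly on further variables, which can only increase the divergence. The vector of all $Y_i$ and $W_{il}$ is then Gaussian with covariance at least $I$, so (14) applies.

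1. *Reveal the curves.* Only the means of the responses change, and ${\rm KL}\le8\mu^2ns^{-a}$.

2. *Reveal $G$.* The mean of $Y_i$ changes by $2\mu Z_i^{\rm T}\Gamma_k$, and ${\rm cov}(Y_i,W_{il})$ changes by $2\mu k^{-a}\phi_k(t_{il})$. Nothing else changes, so ${\rm KL}\le4\mu^2n(s^{-a-c}+ms^{-2a})$.

3. *Reveal nothing more.* Let $\mathbf Z$ be the $n\times p$ design matrix. The vectors $(\xi_{1k},\ldots,\xi_{nk})$ are independent over $k$ and centred Gaussian, with covariances
$$A_k=k^{-a}I+1_{\{k\le r\}}k^{-a-c}\mathbf Z\mathbf Z^{\rm T}/p.$$
Only ${\rm cov}(Y_i,W_{jl})$ changes, by $2\mu(A_k)_{ij}\phi_k(t_{jl})$. Since $E\|\mathbf Z\mathbf Z^{\rm T}/p\|_F^2\le3n+n^2/p$,
$${\rm KL}\le4\mu^2mE\|A_k\|_F^2\le C\mu^2(nms^{-2a}+n^2ms^{-2a-2c}/p).$$

Because $s\ge s_0$, one of $ns^{-a}$ and $nms^{-2a}$ is at most $s^{2b}$. Because $s\ge s_1$, one of $ns^{-a-c}$ and $n^2ms^{-2a-2c}/p$ is at most $s^{2b}$. In every combination, one of the three bounds is at most $C\kappa_0^2$.

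Choose $\kappa_0$ so that this is at most $1/8$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $3/8$. It therefore makes at least $s/4$ sign errors with probability at least $1/8$. On that event,

$$\|D_\theta(\hat\beta-\beta)\|^2\ge(2s)^{-\theta}\mu^2s/4.$$

The values of $G$ that violate the conditions have vanishing probability. This proves (6) for Theorem 1(a).

For Theorem 1(b), fix $G$ by orthonormalizing the columns of a realization satisfying (A5); this leaves $\Pi$ unchanged. The $\xi_k$ are then independent with variances at most $2k^{-a}$. Since $\gamma=0$, the oracle uses no covariates. The first bound remains valid, and conditioning on the times alone gives ${\rm KL}\le16\mu^2nms^{-2a}$. The same argument applies with $s=\lceil s_0\rceil$.

For Theorem 3, use the random construction with $p_1$ in place of $p$, and append $p-p_1$ independent standard normal covariates. As $m$ is bounded and $c\le a$, the resulting $s$ is at most $Cs_*$. □

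### A·6. *Lower bound in Theorem 2*

If $s_2\ge\max(s_0,s_1)$, the bound follows from $\mathcal P\subset\mathcal P_+$. Otherwise put $s=\lceil s_2\rceil\le r$.

Let $B$ be the largest power of two with $qB\le s/2$. Then $qB>s/4$, and $\log B\ge C^{-1}\log n$ by (A6). Choose $q$ disjoint blocks of $B$ integers in $(s/2,s]$. Let $O$ be the $r\times r$ orthogonal matrix that acts as a normalized Hadamard matrix on each block and as the identity elsewhere. Use the design of §A·5, with $G$ equal to $O$ padded with zero rows. Conditions (A1), (A3) and (A4) hold.

Put $\mu=\kappa_0B^{1/2}s^{-b-(a+c)/2}$. For $\omega\in\{1,\ldots,B\}^q$, let $\gamma_\omega$ equal $-\mu$ at position $\omega_j$ of block $j$, for each $j$, and zero elsewhere. Let

$$\beta_\omega=-D_{a+c}^{-1}G^{\rm T}\gamma_\omega\in\mathbb R^r.$$

The coefficients of $\beta_\omega$ vanish outside $(s/2,s]$ and are at most $\kappa_0s^{-b}$ in modulus. Also $\|\gamma_\omega\|\le1$, so (A2) holds.

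By construction $\Gamma\beta_\omega+\gamma_\omega=0$. Given the covariates and times, the law indexed by $\omega$ therefore has the same mean as the law with $\beta=0$ and $\gamma=0$. By (14), its divergence from that law is at most

$$\tfrac n2\big(\|D_a\beta_\omega\|^4+2m\|D_{2a}\beta_\omega\|^2\big)\le C\kappa_0^2nms^{1-2a-2b}\le C\kappa_0^2q\log n.$$

A Hamming ball of radius less than $q/2$ contains at most $2^qB^{q/2}$ points. So there is a set of at least $2^{-q}B^{q/2}$ vectors $\omega$ at mutual distance at least $q/2$. The logarithm of its size is at least $C^{-1}q\log n$ for large $n$. Distinct members satisfy

$$\|D_\theta(\beta_\omega-\beta_{\omega'})\|^2\ge s^{-\theta}(s/2)^{a+c}q\mu^2\ge C^{-1}\kappa_0^2s^{1-2b-\theta}.$$

For small $\kappa_0$, Fano's inequality gives (6). □
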